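# The Price of Dithering: How Much Does Multi-Agent Exploration Gain from Commitment?

Claude

*Autonomous unpublished manuscript*

## Abstract

Cooperative agents can explore by *dithering*, with fresh independent noise at every step, or by *committing* to a shared latent variable for a whole episode, as in MAVEN [1]. Since independent agents risk miscoordination at every step, dithering might be expected to lose a factor exponential in the horizon. We prove that this loss is always avoidable under full observability. In every $n$-agent Markov game, and for any $K$ nonnegative reward functions, one independent memoryless policy earns a $K^{-n-O(\sqrt{n\log n})}$ fraction of each optimum. The bound does not depend on the horizon or on the numbers of states and actions, and its leading exponent is optimal. With $Z$ latent modes, the worst-case loss is $Z(K/Z)^{n+o(n)}$, up to a factor of two in $K/Z$. In contrast, the loss of $\epsilon$-greedy noise is quasi-polynomial, even with order $\sqrt K$ modes. The proofs rest on a heavy-path theorem for stochastic environments: a single deterministic policy serves all $K$ tasks with $O(\log K)$ deviations per episode.

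## 1 Introduction

Mahajan et al. [1] identified exploration as a central weakness of value factorisation methods such as QMIX [2]. Their remedy, MAVEN, conditions all agents on a latent variable drawn once per episode. They argue that such commitment matters especially for teams, and support this with an $m$-step matrix game and with StarCraft II experiments. Their theorems concern QMIX on one-step games, which leaves open how much commitment gains over the best uncommitted behaviour.

For a single agent, it gains nothing in visitation probabilities, because any mixture of policies can be replaced by one Markov policy [3]. For a team, that replacement needs correlated actions. Consider a corridor of length $H$ in which the team advances only when all $n$ agents agree. An equal mixture of "always play 1" and "always play 2" crosses it surely. Agents who sample the marginals of this mixture cross it with probability $2^{-(n-1)H}$.

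The example rules out one way of decentralising a mixture. We ask whether a better way always exists, even when stochastic transitions make the routes to different goals separate and merge many times.

We show that it does, at a loss polynomial in the number of goals. Thus two agents with no memory and no shared randomness can visit every state of any game with probability within a factor $|S|^{O(1)}$ of the best possible. We also determine the worst-case value of each latent bit and the cost of restricting the noise to be $\epsilon$-greedy. On some games, state-dependent noise with no latent variable is superpolynomially better than a large ensemble of $\epsilon$-greedy modes.

## 2 Background

We consider a fully observed episodic game with $n$ agents, each with actions $\{1,\dots,k\}$, where $k\ge2$. The finite state space $S$ is partitioned into layers $S_0=\{s_0\},S_1,\dots,S_H$, so the state includes the time. A joint action $u$ at $s\in S_h$, $h<H$, leads to $s'\in S_{h+1}$ with probability $P(s'|s,u)$. These probabilities may sum to less than one, and the remaining mass ends the episode.

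A *policy* may be centralised, randomised and history dependent. A *Markov policy* is a kernel $\pi(u|s)$. For a path $\tau=(s_0,u_0,\dots,s_h)$ of any length $0\le h\le H$, we write $P(\tau)$ and $\pi(\tau)$ for the products of its transition and action probabilities.

There are $K$ *tasks* $r_j:S\to[0,\infty)$. Let $V_j(\pi)$ be the expected total reward in task $j$, and $V_j^*$ its maximum over all policies. We discard tasks with $V_j^*=0$. For Markov $\pi$,
$$V_j(\pi)=\sum_\tau P(\tau)\pi(\tau)r_j(\tau),$$
where $r_j(\tau)$ is the reward at the last state of $\tau$.

**Flows.** A *flow* is a nonnegative vector $f(s,u)$ that satisfies $\sum_u f(s,u)=f(s)$ outside the last layer, where
$$f(s):=\mathbf 1[s=s_0]+\sum_{s',u'}f(s',u')P(s|s',u').$$
The visitation probabilities of any policy form a flow. By induction on layers, every flow is generated by the Markov policy $f(s,u)/f(s)$ [3]. A state is *branching* if $f$ uses at least two joint actions there.

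**Dithering and commitment.** A *dithering policy* is a product Markov policy $\prod_i\pi^i(u^i|s)$. These are the Boltzmann policies of per-agent utilities, together with their limits. An *$\epsilon$-greedy policy* is the special case in which each agent acts uniformly with probability $\epsilon$ and otherwise follows a deterministic Markov policy. A *$Z$-mode scheme* draws a shared $z\in\{1,\dots,Z\}$ from any distribution, then runs a dithering policy $\pi_z$ for the episode. MAVEN's modes are $\epsilon$-greedy.

## 3 Analysis

**Definition 1 (Price).** The price of a policy or scheme $\pi$ is $\max_j V_j^*/V_j(\pi)$.

When the tasks are the indicators of all states, the price is the all-policy state concentrability of $\pi$. A uniform mixture of the $K$ optimal policies has price at most $K$, but needs $K$ modes. Our main result covers every smaller number of modes. Throughout,
$$c_n=n+C\sqrt{n\ln n},$$
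where $C$ is a sufficiently large absolute constant.

**Theorem 1 (Value of commitment).** *Let $n\ge2$ and $1\le Z\le K$.*

*(a) Every game with $K$ tasks has a $Z$-mode scheme of price at most $Z\lceil K/Z\rceil^{c_n}$. In particular, it has a dithering policy of price at most $K^{c_n}$.*

*(b) In some game, every $Z$-mode scheme has price at least $Z\,(K/(2Z))^n$.*

*(c) For $K\ge2$, there is a game in which every dithering policy has price at least $(K/5)^{n+1}$.*

*Proof.* See Appendix A.3 and A.4. ∎

Each shared bit is therefore worth roughly a factor $2^{n-1}$, however long the episode is. If agents have memory, price $K^n$ is elementary: each privately picks a task and commits to it. Part (c) shows that dithering cannot in general match this, so (a) needs a different argument.

That argument starts from a structural fact which also holds for one agent. Given a deterministic Markov policy $\sigma$, call a step $(s,u)$ a *deviation* if $u\ne\sigma(s)$.

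**Theorem 2 (Heavy paths).** *Consider any game with $K\ge2$ tasks.*

*(a) There are a deterministic Markov policy $\sigma$ and a policy of price at most $(2K)^9$ that deviates from $\sigma$ at most $3\log_2K+4$ times in every episode. Computing $\sigma$ takes $\mathrm{poly}(|S|,k^n,K)$ arithmetic operations.*

*(b) For every $\gamma>0$, a suitable $\sigma$ allows price $K^{O_\gamma(1)}$ with at most $(1+\gamma)\log_2K$ deviations.*

*Proof.* See Appendix A.1 and A.3. ∎

The leading constant in (b) is optimal. In a complete binary tree of depth $\lfloor\log_2K\rfloor$, some leaf requires a deviation at every level, whatever $\sigma$ is.

**Theorem 3 ($\epsilon$-greedy modes).** *Let $K,H\ge2$ and $d=\lfloor\log_2K\rfloor$.*

*(a) Every game has an $\epsilon$-greedy policy of price at most $4^n(2K)^9(Hk)^{n(3\log_2K+4)}$.*

*(b) If $H\ge2d$, there is a game with $O(H+K)$ states in which every scheme with at most $2^{d/2}$ $\epsilon$-greedy modes has price at least $(Hk/d)^{nd/20}$. Each mode may have its own $\epsilon$.*

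*Proof.* See Appendix A.5. ∎

For $H\ge2d^2$, the worst-case price of $\epsilon$-greedy exploration is thus $(Hk)^{\Theta(n\log K)}$, whether there is one mode or $2^{d/2}$ of them. Taking $H=K$ and $k=2$ gives price $|S|^{\Omega(n\log|S|)}$, against $|S|^{O(n)}$ for a single dithering policy.

Theorem 1 also applies when the game is unknown.

**Corollary 4 (Learning without commitment).** *Let $n\ge2$ and $\xi,\delta\in(0,1)$. A learner that does not know $P$ can deploy just $H$ dithering policies, each for $\tilde O(|S|^{c_n+2}k^{2n}H^2/\xi^3)$ episodes, with the following guarantee. With probability at least $1-\delta$, it can then output a $\xi$-optimal deterministic Markov policy for every task with returns in $[0,1]$.*

*Proof.* See Appendix A.6. ∎

Full observability cannot be dropped. Suppose agents observe only the time, and task $j\in\{1,2\}$ requires everyone to play $j$ throughout. Under dithering, the two success probabilities have product at most $4^{-nH}$, so the price is at least $2^{nH}$. Two modes achieve price 2.

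## 4 Methodology

**Removing branching.** A flow can be changed to branch at only $m$ states while preserving $m$ chosen linear quantities. Algorithm 1 applies this repeatedly. In each round it preserves the flow through at most a quarter of the marked states, chosen so that every other marked state is supplied from them, or from $s_0$, within three marked steps. The number of marked states then halves.

> **Algorithm 1: Reference policy**
>
> 1. Average the $K$ optimal flows. Sparsify the result to $f_0$, preserving all $K$ values.
> 2. Let $B_0$ consist of $s_0$ and the branching states of $f_0$.
> 3. For $i=0,\dots,\lfloor\log_2K\rfloor$:
>    - Colour $s_0$ with 0. Colour the rest of $B_i$ by residues modulo 4, in order of layers. A state gets colour $c+1$, where $c$ is the most likely colour of the preceding state of $B_i$ on an $f_i$-trajectory through it.
>    - Let $R_i$ be a smallest of the four colour classes of $B_i\setminus\{s_0\}$.
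>    - Sparsify $f_i$ to $f_{i+1}$, preserving $f_i(r)$ for all $r\in R_i$.
>    - Let $B_{i+1}$ consist of $s_0$, $R_i$ and the branching states of $f_{i+1}$.
> 4. Let $\sigma(s)$ be an action used by the last flow that visits $s$, or any action if there is none.

**Removing correlation.** The product of the marginals of $\pi(\cdot|s)$ gives each joint action $u$ probability at least $\pi(u|s)^n$. It therefore suffices to prove the following.

**Proposition 5.** *For every game with $K$ tasks and every integer $m\ge2$, some Markov policy $\pi$ satisfies*
$$\sum_\tau P(\tau)\,\pi(\tau)^m\,r_j(\tau)\ \ge\ K^{-c_m}V_j^*\qquad\text{for all } j.$$

We raise the exponent $\rho$ continuously from 1 to $m$, re-optimising the policy as it grows. The rate of loss is the total action entropy under a reweighted law of tasks and paths. At an optimum, the policy randomises only where its action carries information about the task. A whole path carries at most $\ln K$ nats of such information, and this removes the horizon from the bound.

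The link between entropy and information weakens as $\rho$ approaches 1. Theorem 2(a) lets us penalise deviations in this range, which bounds the rate by an integrable multiple of $(\rho-1)^{-1/2}$.

## 5 Related Work

Committed exploration was developed for single agents by Osband et al. [4] and brought to value factorisation by MAVEN [1]. Liu and Brunskill [5] and Dann et al. [6] give conditions under which myopic noise is efficient. The worst-case guarantee in [6] uses the density ratio $(A/\epsilon)^H$, for $A$ actions and an arbitrary greedy policy. Theorem 3 shows that a well-chosen greedy policy reduces the exponent to $O(\log K)$ in every environment.

State-covering mixtures are standard for one agent [7]. Zamboni et al. [8] study state entropy maximisation by teams and compare its joint, disjoint and mixture objectives. Corollary 4 combines Theorem 1 with the layerwise absorbing-model technique of Qiao et al. [9].

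The closest earlier bounds concern the price of uncorrelation. Basilico et al. [10] prove that it is $k^{n-1}$ for a team of $n$ agents in one-step games. Celli and Gatti [11] give lower bounds for extensive-form games, and the matching game in Theorem 1(b) comes from this line of work. Theorem 1 bounds this price by $K^{c_n}$ at every horizon, for memoryless agents against an adversary who secretly picks one of $K$ tasks. Brice et al. [12] study privately randomising teams against an active opponent, with a single reachability objective.

Our sparsification lemma is classical in constrained MDPs [13]. Alone, it still permits $K$ opportunities for miscoordination per episode. For deterministic reachability, Theorem 2 follows from the heavy-path decomposition of Sleator and Tarjan [14]. That argument needs a tree of optimal routes, which stochastic environments lack. Algorithm 1 borrows repeated halving from tree contraction [15] and the choice of a smallest residue class from Baker's shifting technique [16].

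## 6 Conclusion and Future Work

Under full observability, the coverage gained by commitment is governed by the numbers of tasks and agents, and is bounded independently of the horizon. Larger gains can come from hidden state or from restricting the noise to a fixed rate.

These results concern which exploratory behaviours exist. They do not show that QMIX's training finds them. We have not optimised $C$, and we give no running-time bound for the policies in Theorem 1 and Corollary 4. It remains open whether $c_n$ can be reduced to $n+O(1)$.

## References

[1] A. Mahajan, T. Rashid, M. Samvelyan, S. Whiteson. MAVEN: Multi-agent variational exploration. NeurIPS, 2019.

[2] T. Rashid et al. QMIX: Monotonic value function factorisation for deep multi-agent reinforcement learning. ICML, 2018.

[3] C. Derman, R. Strauch. A note on memoryless rules for controlling sequential control processes. Ann. Math. Statist., 1966.

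[4] I. Osband, C. Blundell, A. Pritzel, B. Van Roy. Deep exploration via bootstrapped DQN. NeurIPS, 2016.

[5] Y. Liu, E. Brunskill. When simple exploration is sample efficient. arXiv:1805.09045.

[6] C. Dann, Y. Mansour, M. Mohri, A. Sekhari, K. Sridharan. Guarantees for epsilon-greedy reinforcement learning with function approximation. ICML, 2022.

[7] C. Jin, A. Krishnamurthy, M. Simchowitz, T. Yu. Reward-free exploration for reinforcement learning. ICML, 2020.

[8] R. Zamboni, M. Mutti, M. Restelli. Towards principled unsupervised multi-agent reinforcement learning. NeurIPS, 2025.

[9] D. Qiao, M. Yin, M. Min, Y.-X. Wang. Sample-efficient reinforcement learning with loglog(T) switching cost. ICML, 2022.

[10] N. Basilico, A. Celli, G. De Nittis, N. Gatti. Team-maxmin equilibrium: efficiency bounds and algorithms. AAAI, 2017.

[11] A. Celli, N. Gatti. Computational results for extensive-form adversarial team games. AAAI, 2018.

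[12] L. Brice, T. Henzinger, A. Montaseri, A. Shafiee, K. S. Thejaswini. Randomise alone, reach as a team. arXiv:2603.07094.

[13] K. Ross. Randomized and past-dependent policies for Markov decision processes with multiple constraints. Oper. Res., 1989.

[14] D. Sleator, R. Tarjan. A data structure for dynamic trees. JCSS, 1983.

[15] G. Miller, J. Reif. Parallel tree contraction and its application. FOCS, 1985.

[16] B. Baker. Approximation algorithms for NP-complete problems on planar graphs. JACM, 1994.

## A Proofs

### A.1 Few deviations

**Lemma 6 (Sparsification).** *Given a flow $f$ and $m$ linear functionals, some flow $f'$ with $\operatorname{supp}f'\subseteq\operatorname{supp}f$ agrees with $f$ on the functionals and has at most $m$ branching states.*

*Proof.* Let $A$ be the set of states at which $f$ acts. If there are more than $m$ branching states, the support has more than $|A|+m$ pairs. Some nonzero vector on the support then satisfies the homogeneous conservation equations at $A$ and annihilates the functionals. Conservation holds at the other nonfinal states because no supported pair leads to them. Move along this vector or its negative until a coordinate vanishes, and repeat. ∎

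**Proof of Theorem 2(a).** Run Algorithm 1 and put $D=\lfloor\log_2K\rfloor+1$. It uses only dynamic programming and polynomially many Gaussian eliminations. The flow $f_0$ has value at least $V_j^*/K$ in each task.

Let $m_i=|B_i\setminus\{s_0\}|$. Then $m_0\le K$ and $m_{i+1}\le2|R_i|\le m_i/2$, so $B_D=\{s_0\}$. Every state of $B_i$ has positive flow under $f_i$.

A *level-$i$ leg* starts in $B_i$ and follows the Markov policy of $f_i$ until the next visit to $B_i$ or the end of the episode. The supports are nested, so $f_i$ agrees with $\sigma$ at every nonbranching state it visits. Hence a leg contains at most one deviation.

Let $T_i(s,t)$ be the probability that a level-$i$ leg from $s$ visits the later state $t$. Conditioning on the last visit to $B_i$ before $t$ gives
$$f_i(t)=\sum_{s\in B_i}f_i(s)T_i(s,t)\qquad(t\ne s_0).\tag{1}$$
For $t\in B_i\setminus\{s_0\}$, the states whose colour is one less than that of $t$ contribute at least a quarter of this sum. Expand repeatedly, stopping at $R_i\cup\{s_0\}$. At most three expansions are needed, so for all $t\in B_i$,
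$$f_i(t)\le4^3\sum_{N=0}^3\ \sum_{r\in R_i\cup\{s_0\}}f_i(r)\,T_i^N(r,t).\tag{2}$$
Here the powers are those of $T_i$ restricted to $B_i\times B_i$.

Now define a policy in stages $i=D-1,\dots,0$. Stage $i$ runs $N_i$ legs of level $i$, where the $N_i$ are independent and uniform on $\{0,1,2,3\}$. After stage 0, run one more level-0 leg and then follow $\sigma$. There are at most $3D+1\le3\log_2K+4$ deviations.

We claim that stage $i$ ends at $t\in B_i$ with probability at least $4^{-4(D-i)}f_i(t)$. For $i=D$, read this as the statement that the episode starts at $s_0$. For the inductive step, note that $R_i\cup\{s_0\}\subseteq B_{i+1}$ and that $f_{i+1}=f_i$ on this set. Each value of $N_i$ has probability $1/4$, so (2) gives the claim.

By (1) for the additional leg, every state $s$ is visited with probability at least $4^{-4D}f_0(s)\ge(2K)^{-8}f_0(s)$. The price is therefore at most $K(2K)^8$. ∎

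### A.2 Entropy and information at an optimum

Fix a kernel $\tilde P\le P$ with the same support as $P$, and fix $\alpha\in(0,1]$. For Markov $\pi$ and real $\rho\ge1$, define
$$W_j(\pi,\rho)=\sum_\tau\tilde P(\tau)\pi(\tau)^\rho r_j(\tau),\qquad
\Phi(\rho)=\min_\pi\frac1\alpha\ln\sum_j\Big(\frac{V_j^*}{W_j(\pi,\rho)}\Big)^\alpha.$$
Since $W_j\le V_j^*$, the minimand is a jointly continuous function into $[0,\infty]$. It is finite at the uniform policy, and the set of Markov policies is compact. So the minimum is attained and $\Phi$ is continuous. A minimiser satisfies $W_j\ge e^{-\Phi}V_j^*$ for every $j$.

Fix $\rho$ and a minimiser $\pi$. Let $w_j\propto(V_j^*/W_j)^\alpha$ sum to one, and draw a task and a path $(J,\tau)$ from
$$\nu(j,\tau)=w_j\,\tilde P(\tau)\pi(\tau)^\rho r_j(\tau)/W_j .$$
Let $\nu(s)$ be the probability that $\tau$ takes an action at $s$. When $\nu(s)>0$, condition on this event and define:

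- $\mathbb E_s$, the conditional expectation;
- $q_j(u)$, the probability that the action at $s$ is $u$, given $J=j$;
- $I_s$, the mutual information between $J$ and that action.

Write $\mathcal H_s$ for the entropy of $\pi(\cdot|s)$, and $D^+$ for the upper right derivative.

**Lemma 7.** *Let $\nu(s)>0$. For every positive $g$ with $\sum_u\pi(u|s)g_u=1$,*
$$\mathbb E_s\Big[\Big(\sum_uq_J(u)g_u^\rho\Big)^{-\alpha}\Big]\ge1.\tag{3}$$
*Moreover, $\mathbb E_s\,q_J(u)=\pi(u|s)$, and*
$$D^+\Phi(\rho)\le\sum_s\nu(s)\mathcal H_s,\qquad\sum_s\nu(s)I_s\le\ln K.\tag{4}$$

*Proof.* Let $b_j$ be the probability of acting at $s$ given $J=j$. A path visits $s$ at most once. Replacing $\pi(u|s)$ by $\pi(u|s)g_u$ therefore multiplies $W_j$ by $1-b_j+b_jx_j$, where $x_j=\sum_uq_j(u)g_u^\rho$. Optimality and convexity give
$$1\le\sum_jw_j(1-b_j+b_jx_j)^{-\alpha}\le\sum_jw_j(1-b_j+b_jx_j^{-\alpha}),$$
which is (3).

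Take $g=1+t\theta$, where $\theta$ has mean zero under $\pi(\cdot|s)$ and $t$ is small and of either sign. The first-order term in (3) must vanish, so $\mathbb E_sq_J$ is orthogonal to every such $\theta$. Being a probability vector, it equals $\pi(\cdot|s)$.

Holding $\pi$ fixed as $\rho$ increases gives
$$D^+\Phi\le\mathbb E_\nu\ln(1/\pi(\tau))=\sum_s\nu(s)\mathcal H_s.$$

Finally, reveal $\tau$ in order: at each state, reveal whether it stops, then its action, then its next state. Condition on a prefix ending at $s$ and on not stopping there. The weight of the prefix is common to all $j$ and cancels. So the conditional law of $J$ and the next action depends only on $s$. The action terms in the chain rule for $I(J;\tau)$ thus sum to $\sum_s\nu(s)I_s$. The other terms are nonnegative, and $I(J;\tau)\le\ln K$. ∎

In the next two lemmas, fix $s$ with $\nu(s)>0$. For an action $u$ in the support of $\pi(\cdot|s)$, write $y=\pi(u|s)$ and $q=q_J(u)$, so that $\mathbb E_sq=y$.

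**Lemma 8 (Small exponents).** *Let $\alpha=1$ and $\rho=1+\eta$ with $0<\eta\le1$. For any action $u_0$,*
$$\sqrt\eta\,\mathcal H_s\le33\big(1-\pi(u_0|s)\big)+3I_s.$$

*Proof.* We have $I_s=\sum_uI(u)$, where $I(u)=\mathbb E_s[q\ln(q/y)-q+y]$ has a nonnegative integrand. Put $\ell=\ln(1/y)$. We show that
$$\sqrt\eta\,y\ell\le32y+3I(u).\tag{5}$$
This is immediate if $\ell\le32/\sqrt\eta$, so assume otherwise.

Let $t=e^{\ell/8}$. Apply (3) with $g_u=(1+t)/(1+ty)$ and $g_v=1/(1+ty)$ for $v\ne u$. Since $(1+t)^\rho\ge1+t^\rho$,
$$\mathbb E_s\frac1{1+qt^\rho}\ge(1+ty)^{-\rho}\ge1-\rho ty,\qquad\text{so}\qquad\mathbb E_s\frac{qt^\rho}{1+qt^\rho}\le\rho ty.$$
On the event $q<\sqrt y$ we have $qt^\rho\le e^{-\ell/4}\le32/\ell^2\le\eta$. Hence
$$\mathbb E_s[q;\,q<\sqrt y]\le(1+\eta)^2t^{-\eta}y\le e^{2\eta-4\sqrt\eta}\,y\le e^{-2\sqrt\eta}\,y.$$
As $1-e^{-2x}\ge0.8x$ on $[0,1]$, it follows that $\mathbb E_s[q;\,q\ge\sqrt y]\ge0.8\sqrt\eta\,y$.

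On the event $q\ge\sqrt y$, the integrand of $I(u)$ is at least $q(\ell/2-1)\ge\frac{15}{32}q\ell$. So $I(u)\ge\frac38\sqrt\eta\,y\ell$, which proves (5).

Sum (5) over $u\ne u_0$, and use $y\ln(1/y)\le1-y$ for $u_0$. ∎

**Lemma 9 (Large exponents).** *Let $\alpha\le1/2$ and $\rho\ge1/\alpha$, and put $\kappa=2\alpha$. Then*
$$\mathcal H_s-I_s\le\kappa\big(2+\ln(1/\kappa)\big)\mathcal H_s.$$

*Proof.* Expand (3) to second order in $t$, with $g_v=1+t(\mathbf 1[v=u]-y)$. The coefficient of $t^2$ must be nonnegative, which gives
$$(1+\alpha)\rho\operatorname{Var}_s(q)\ge(\rho-1)\,y(1-y).$$
Thus $\operatorname{Var}_s(q)\ge(1-\kappa)y(1-y)$, or equivalently $\mathbb E_s[q(1-q)]\le\kappa y(1-y)$.

For $\beta\in(0,1]$ and $q\in[0,1]$,
$$q\ln(1/q)\le q(1-q)\ln(1/\beta)+\beta(1-q).$$
To see this, split the left side as $q^2\ln(1/q)+q(1-q)\ln(1/q)$. The first term is at most $q(1-q)$. In the second, use $\ln(1/q)\le\ln(1/\beta)+\beta/q-1$.

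Take $\beta=\kappa y$ and use $1-y\le\min\{1,\ln(1/y)\}$ to get
$$\mathbb E_s[q\ln(1/q)]\le\kappa y(1-y)\Big(1+\ln\frac1{\kappa y}\Big)\le\kappa\Big(2+\ln\frac1\kappa\Big)y\ln\frac1y.$$
Summed over $u$, the left side is the conditional entropy $\mathcal H_s-I_s$. ∎

### A.3 Upper bounds

**Proof of Proposition 5.** For $K=1$, take a deterministic optimal policy. Assume $K\ge2$. We use the standard fact that a continuous function with nonpositive upper right derivative is nonincreasing.

*Step 1: exponent two.* Take $\sigma$ from Theorem 2(a), and set $\alpha=1$. Let $\tilde P=e^{-33}P$ on deviations and $\tilde P=P$ on other steps. Run the policy of Theorem 2(a) under $\tilde P$, and take the Markov policy with the same flow. This shows that
$$\Phi(1)\le\ln K+9\ln(2K)+33(3\log_2K+4)=O(\ln K).$$

Let $\operatorname{dev}(\tau)$ count the deviations of $\tau$. At a minimiser for $\rho\in(1,2]$,
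$$\mathbb E_\nu\big[e^{33\operatorname{dev}(\tau)}\mid J=j\big]=\frac{\sum_\tau P(\tau)\pi(\tau)^\rho r_j(\tau)}{W_j}\le\frac{V_j^*}{W_j}\le e^{\Phi}.$$
By Jensen's inequality and Lemma 7,
$$33\sum_s\nu(s)\big(1-\pi(\sigma(s)|s)\big)=33\,\mathbb E_\nu\operatorname{dev}(\tau)\le\Phi.$$
Combining this with (4) and Lemma 8, for $u_0=\sigma(s)$, yields
$$D^+\Phi(\rho)\le\frac{\Phi(\rho)+3\ln K}{\sqrt{\rho-1}}.$$
So $\ln(\Phi(\rho)+3\ln K)-2\sqrt{\rho-1}$ is nonincreasing on $[1,2]$. Hence $\Phi(2)\le C_0\ln K$ for an absolute constant $C_0$.

From now on take $\tilde P=P$, which only increases each $W_j$. We have found a Markov policy $\bar\pi$ with $W_j(\bar\pi,2)\ge K^{-C_0}V_j^*$ for all $j$.

*Step 2: bounded exponents.* For $\rho\ge2$, Hölder's inequality gives
$$W_j(\bar\pi,2)^{\rho-1}\le W_j(\bar\pi,1)^{\rho-2}\,W_j(\bar\pi,\rho).$$
Since $W_j(\bar\pi,1)\le V_j^*$,
$$W_j(\bar\pi,\rho)\ge K^{-C_0(\rho-1)}V_j^*.\tag{6}$$
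This proves the proposition for $m$ below any fixed threshold, once $C$ is large enough.

*Step 3: the leading exponent.* Set $\rho_0=\sqrt{m\ln m}$ and $\alpha=1/\rho_0$, and let $\lambda=2\alpha\big(2+\ln\frac1{2\alpha}\big)$. For $m$ above an absolute threshold, $2\le\rho_0\le m$ and $\lambda\le1/2$.

Consider $\Phi$ for this $\alpha$. By (6), $\Phi(\rho_0)\le(C_0+1)\rho_0\ln K$. For $\rho\ge\rho_0$, Lemma 9 and (4) give
$$D^+\Phi\le\frac{\ln K}{1-\lambda}\le(1+2\lambda)\ln K.$$
Therefore
$$\Phi(m)\le\big(m+2\lambda m+(C_0+1)\rho_0\big)\ln K=\big(m+O(\sqrt{m\ln m})\big)\ln K.$$
A minimiser at $\rho=m$ is the required policy. ∎

**Proof of Theorem 1(a).** Take $\pi$ from Proposition 5 with $m=n$, and let each agent sample its own marginal. Each marginal probability $\pi^i(u^i|s)$ is at least $\pi(u|s)$, and rewards are nonnegative. So the price is at most $K^{c_n}$.

For $Z$ modes, split the tasks into $Z$ groups of size at most $\lceil K/Z\rceil$. Apply the single-mode result to each group, and draw the group uniformly. ∎

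**Proof of Theorem 2(b).** Choose $m$ with $(c_m+1)/(m-1)\le1+\gamma$, and take $\pi$ from Proposition 5. Let $\sigma(s)$ be a most likely action of $\pi(\cdot|s)$, so that every deviating action has probability at most $1/2$. Put $L=(1+\gamma)\log_2K$.

A path with more than $L$ deviations has $\pi(\tau)^{m-1}\le K^{-c_m}/2$. Such paths contribute at most $K^{-c_m}V_j^*/2$ to the sum in Proposition 5. So the remaining paths contribute at least that much.

Follow $\pi$ until $\lfloor L\rfloor$ deviations have occurred, and follow $\sigma$ afterwards. Each remaining path has probability at least $P(\tau)\pi(\tau)\ge P(\tau)\pi(\tau)^m$. The price is thus at most $2K^{c_m}$. ∎

### A.4 Lower bounds for dithering

Both games have $k=K$. For a product distribution, let $x_j=\big(\prod_i\pi^i(j)\big)^{1/n}$. All agents play $j$ with probability $x_j^n$, and $\sum_jx_j\le1$ by the AM–GM inequality.

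**Proof of Theorem 1(b).** The game has one step, and task $j$ pays 1 if all agents play $j$. Let $\theta=2Z/K$. In each mode, fewer than $1/\theta$ tasks have $x_j>\theta$. So more than $K/2$ tasks have $x_j\le\theta$ in every mode. Their values sum to at most $\theta^{n-1}$ in every mode, and hence in the scheme. One of them has value at most $2\theta^{n-1}/K=\theta^n/Z$. ∎

**Proof of Theorem 1(c).** Take a corridor of $N=\lfloor K/2\rfloor$ steps in which any disagreement ends the episode. If all agents play $j$, then with probability $1/N$ the episode ends with reward 1 in task $j$. Otherwise the team advances. Thus $V_j^*\ge1-1/e$.

Fix a dithering policy. Let $b_h^n$ be its probability of reaching step $h$, and let $x_{hj}$ be as above. Pick $j_h$ maximising $x_{hj}$, and put $\delta_h=1-x_{hj_h}$. Since $\sum_jx_{hj}^n\le(1-\delta_h)^{n-1}$ and $n\ge2$,
$$b_{h+1}\le b_h(1-\delta_h)^{1/2}\le b_h(1-\delta_h/2).$$
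Telescoping gives $\sum_hb_h\delta_h\le2$.

At least $K/2$ tasks differ from every $j_h$, and their values $x_{hj}$ sum to at most $\delta_h$ at step $h$. So one of them has $\sum_hb_hx_{hj}\le4/K$. Its value is
$$\frac1N\sum_h(b_hx_{hj})^n\le\frac1N\Big(\frac4K\Big)^n.$$
The claim follows from $(1-1/e)N\ge(1-1/e)K/3\ge K/5$. ∎

### A.5 $\epsilon$-greedy modes

**Proof of Theorem 3(a).** Use $\epsilon=1/H$ around the policy $\sigma$ of Theorem 2(a). At each state, $\sigma(s)$ has probability at least $(1-1/H)^n$, and every joint action has probability at least $(Hk)^{-n}$. A path with at most $L=3\log_2K+4$ deviations therefore has probability at least $4^{-n}(Hk)^{-nL}P(\tau)$.

The policy of Theorem 2(a) uses only such paths, and gives each probability at most $P(\tau)$. Comparing the two values path by path proves the bound. ∎

**Proof of Theorem 3(b).** The game begins with $H-d\ge H/2$ steps in which everyone must play 1. A binary tree of depth $d$ follows. The team moves left if all play 1, and right if all play 2. Any other action ends the episode. The tasks are the indicators of the $2^d$ leaves, repeated if necessary, so $V_j^*=1$.

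In a mode with rate $\epsilon$, an agent plays any given action with probability at most $1-\epsilon/2$. The team thus reaches the tree with probability at most $e^{-\epsilon nH/4}$.

At each tree node, one of the two moves requires at least $n/2$ agents to leave their greedy action. Designate one such move as *costly* for the mode. Its probability is at most $(\epsilon/k)^{n/2}$.

For each mode, the number of leaves reached by at most $d/10$ costly moves is $\sum_{i\le d/10}\binom di\le2^{0.47d}$. With at most $2^{d/2}$ modes, some leaf needs more than $d/10$ costly moves in every mode. Its probability is at most
$$\sup_{\epsilon>0}\,e^{-\epsilon nH/4}(\epsilon/k)^{nd/20}=\Big(\frac d{5eHk}\Big)^{nd/20}.\qquad∎$$

### A.6 Learning

**Proof of Corollary 4.** Put $\zeta=\xi/6$, $\beta=\zeta/(3H)$ and $N_0=c\beta^{-2}\ln(|S|^2k^n/\delta)$, for a large absolute constant $c$. We build an estimate $\hat P$ one layer at a time.

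In round $h=0,\dots,H-1$, apply Theorem 1(a) to the part of $\hat P$ already built, with the indicators of $S_h$ as tasks. Deploy the resulting dithering policy for $N$ episodes, with uniform actions at layer $h$. Keep a transition $(s,u,s')$ from that layer if it occurs at least $2N_0$ times, and set $\hat P(s'|s,u)$ to its empirical conditional frequency. Set the other entries to zero.

Given the earlier rounds, the count $X$ of any pair or transition in layer $h$ is binomial, say with mean $\mu$. By Chernoff and union bounds, with probability at least $1-\delta$ all counts satisfy $|X-\mu|\le\beta\max\{\mu,N_0\}$. On this event:

- A kept transition has $\mu\ge N_0$, as does its pair, so $\hat P/P\in[e^{-3\beta},e^{3\beta}]$.
- A discarded transition has $\mu\le4N_0$.

Let $P^\circ$ be $P$ restricted to the kept transitions, and let $p^\circ(s)$ be the largest probability of reaching $s$ under $P^\circ$. Path probabilities under $\hat P$ and $P^\circ$ agree within a factor $e^\zeta$. So the policy of round $h$ reaches $s\in S_h$ with true probability at least $e^{-2}|S|^{-c_n}p^\circ(s)$. Every discarded transition therefore satisfies
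$$p^\circ(s)P(s'|s,u)\le4e^2k^n|S|^{c_n}N_0/N.$$

Take $N=\lceil4e^2k^{2n}|S|^{c_n+2}N_0/\zeta\rceil$. Summing over the first discarded transition on a path, any policy uses such a transition with probability at most $\zeta$. For returns in $[0,1]$, values under $P$ and $\hat P$ then differ by at most $\zeta+(e^\zeta-1)\le3\zeta$. A deterministic optimal policy for $\hat P$ is thus $6\zeta=\xi$-optimal for $P$. ∎
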